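\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title[Optimal bump functions from finitely many samples]{Optimal bump functions from finitely many samples\\ {\Small Symmetry learning, the price of an outlier and a scaling law for shallow ReLU networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the high-dimensional asymptotics of minimum weight decay interpolation by shallow ReLU networks for the label $1$ at the origin and the label $0$ at $N$ random points outside the unit ball of $\R^d$. For every growth rate with $N/d\to\infty$, we find the minimal weight decay up to a factor $1+o(1)$. We prove that all minimizers become radially symmetric and converge, after rescaling, to one universal profile. For much larger samples, the same profile describes how a single wrong label is memorized in a general, non-symmetric distribution. The cost is then $7.13\ldots$ times the local Nyquist frequency of the sample.

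If the label $1$ is sampled on a ball of radius $\eps$ and $\log N=o(d)$, the weight decay is $\sqrt d\,(N/d)^{\alpha+o(1)}$ and the test error is $(N/d)^{\alpha-1/2+o(1)}$, where $\alpha=\frac2\pi\arctan\eps$.
\end{abstract}

\maketitle

\section{Introduction}

A large neural network can fit its training data in many ways, and weight decay selects among them. For ReLU networks with one hidden layer, the selected functions minimize the Barron semi-norm among all interpolants. They are well understood on the real line, but few are known explicitly in higher dimension. One example is due to Wojtowytsch \cite{W}. In odd dimension $d$, he computed the radial minimizer $f_d^*$ subject to $f(0)=1$ and $f\equiv0$ outside the unit ball. Its semi-norm is linear in $d$, whereas imposing $f\equiv1$ on a small ball has exponential cost.

These results presuppose infinitely many samples. With $N$ samples, the data have no symmetry and there are minimizers of finite width. In the experiments of Park, Pelakh and Wojtowytsch \cite{PPW}, trained networks in high dimension resemble a dilation of $f_d^*$, by a factor which had to be fitted by hand. In this article we solve the finite sample problem to leading order as $d\to\infty$. Write $\beta=0.2801\ldots$ for the Bernstein constant and $\gamma=2/\beta=7.13\ldots$

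\begin{enumerate}
\item {\bf The cost at every sample size.} If $N/d\to\infty$, the minimal weight decay is $(\gamma+o(1))\kappa$ for an explicit frequency $\kappa$. It behaves like $\sqrt{(2/\pi)\,d\log(N/d)}$ for subexponential $N$ and saturates at $d$ only when $N$ is superexponential.

\item {\bf Symmetry is learned from $N\gg d$ samples.} Every minimizer, and every near-minimizer, is asymptotically radial. This includes the unit ball, where the origin is the only data point.

\item {\bf A universal shape.} The minimizers approach $\Phi(\kappa|x|/\sqrt d)$ for one fixed function $\Phi$. The sample size determines only the width of the bump.

\item {\bf Mislabeled points.} Take a dense sample from a general density, label it by a Barron function and change one label. The minimum norm interpolant responds with the bump $\Phi$. The cost is $\gamma$ times the local Nyquist frequency of the sample.

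\item {\bf The curse of dimensionality becomes a power law.} If the label $1$ is sampled on a ball of radius $\eps$, then the weight decay and the test error are powers of $N/d$. We compute both exponents exactly.
\end{enumerate}

To our knowledge, the shape of minimum norm ReLU interpolants between finitely many random data points has not been identified before in any of these settings. The mechanism behind the first four results is a spectral gap. A network of moderate norm which vanishes on the sample must be very small outside the unit ball. A sharp uncertainty principle then shows that its radial average has asymptotically no frequencies below $\kappa$. Optimizing under this constraint is dual to approximating $|t|$ by band-limited functions. Radial symmetry follows because the same lower bound holds on every hyperplane through the origin.

Section \ref{s:barron} collects facts about Barron functions. The main results are stated in Section \ref{s:results}, proved in Section \ref{s:proofs} and applied in Section \ref{s:appl}. Section \ref{s:concl} lists open problems. The auxiliary results are proved in Appendix \ref{a:post}, and two standard facts in Appendix \ref{a:known}.

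\subsection{Previous work}

The function space description of weight decay goes back to \cite{Bach,SESS,OWSS,PN}, and one-dimensional minimizers were characterized in \cite{SESS,Hanin}. Radial bumps of semi-norm $O(d^2)$ were found in \cite{OWSS}. The optimal radial bump and the link to the Bernstein constant are due to \cite{W}. In \cite{PPW}, the \emph{radial averages} of regularized empirical risk minimizers are shown to converge to $f_d^*$ when $d$ is fixed and $N\to\infty$. No rate is given inside the unit ball, and the existence of a common profile for the rescaled $f_d^*$ is conjectured there.

In high dimension, minimum norm interpolants of parity data are studied in \cite{AHS}. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} approximately memorize polynomially many labels with total weight $\sqrt N$, up to logarithms. Lemma \ref{l:homog} below adapts their idea of perturbing a Gaussian neuron in a direction built from Hermite polynomials. Safran, Eldan and Shamir \cite{SES} showed that radial Lipschitz functions can be approximated to fixed accuracy by shallow networks of size polynomial in $d$, and that the dependence on dimension and accuracy cannot in general both be polynomial.

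Our analytic tools, outer functions and harmonic measure, are classical. The Mellin transform of radial functions has also been combined with harmonic measure to find the asymptotics of the sign uncertainty principle \cite[Chapter 1]{OA}. We use no result from that work.

\subsection{Notation}

All limits are taken as $d\to\infty$, and functions and parameters may depend on $d$ without this being indicated. Constants $c,C>0$ are independent of $d$. We write $a\sim b$ if $a/b\to1$ and $a\asymp b$ if $c\le a/b\le C$. The abbreviation w.h.p.\ means ``with probability tending to one''. The norm $\|\mu\|$ of a measure is its total variation, and $\hat\mu(k)=\int e^{-ikb}\d\mu_b$. The ball $B_r$ is centered at the origin and has volume $|B_r|$.

Throughout, $\omega$ is uniform on $S^{d-1}$, $Z$ is a standard Gaussian in $\R$ and $Y$ is a standard Gaussian in $\R^d$. Radial functions are identified with their profiles, and
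\[
\bar f(r)=\E f(r\omega),\qquad I_f(r)=\E|f(r\omega)|.
\]

\section{Weight decay and Barron spaces}\label{s:barron}

Let $\sigma(t)=\max\{t,0\}$. A Barron function has the form
\begin{equation}\label{e:rep}
f(x)=f(0)+\int_{S^{d-1}\times\R}\big[\sigma(\nu^Tx-b)-\sigma(-b)\big]\d\mu_{(\nu,b)}
\end{equation}
for a finite signed measure $\mu$. Its semi-norm $[f]_\B$ is the infimum of $\|\mu\|$ over all representations. For $N+1$ data points, Carath\'eodory's theorem gives a minimum semi-norm interpolant with at most $N+2$ neurons. By homogeneity of $\sigma$, minimizing the weight decay $\frac12\sum_j(a_j^2+|w_j|^2)$ over interpolating networks $c+\sum_ja_j\sigma(w_j^Tx+b_j)$ of at least this width therefore minimizes $[\cdot]_\B$.

The next two facts are standard, compare \cite{Bach,W}.

\begin{proposition}\label{p:ridge}
\begin{enumerate}
\item If $g:\R\to\R$ is even and $g''$ is a finite measure, then $|g'|\le\|g''\|$, $[g(\xi^T\cdot)]_\B\le|\xi|\,\|g''\|$ and
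\begin{equation}\label{e:cos}
g(t)=g(0)+\frac1\pi\int_0^\infty(1-\cos kt)\,\widehat{g''}(k)\,\frac{\mathrm dk}{k^2}.
\end{equation}
\item For every Barron function $f$ there is a unique such $g$ with $\bar f(r)=\E g(r\omega_1)$. It satisfies $\E f(rY)=\E g(rZ)$ and $\|g''\|\le[f]_\B$. We call $g$ the \emph{ridge profile} of $f$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p:gen}
Let $x_1,\dots,x_N$ be independent with law $\P$. Let $y:\R^d\to[0,1]$ and $U\subseteq B_R$ be measurable and $M\ge1$. Then
\[
\E\sup\Big\{\int_U|f-y|\d\P:\ |f(0)|+R[f]_\B\le M,\ f(x_i)=y(x_i)\ \forall i\Big\}\le CM\sqrt{\frac{\P(U)}N}
\]
for an absolute constant $C$, where $\sup\emptyset=0$.
\end{proposition}

We also use the radial plane wave $\Omega_d(r)=\E\cos(r\omega_1)=\Gamma(\frac d2)(\frac2r)^{d/2-1}J_{d/2-1}(r)$. It satisfies
\begin{equation}\label{e:omega}
\Omega_d'(r)=-\frac rd\,\Omega_{d+2}(r),\qquad \sup_t\big|\Omega_d(\sqrt d\,t)-e^{-t^2/2}\big|\to0,\qquad |\Omega_d(\sqrt d\,t)|\le \frac C{|t|}.
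\end{equation}
The last two properties hold because the densities of $\sqrt d\,\omega_1$ are unimodal, uniformly bounded and converge in $L^1$ to the Gaussian density.

If $u(x)=\int\cos(\xi^Tx)\d\Pi_\xi$ for a finite rotation invariant measure $\Pi$, we call $\Pi$ the \emph{spectral measure} of $u$ and set $\|u\|_W=\|\Pi\|$. Equivalently, $u(r)=\int_{[0,\infty)}\Omega_d(kr)\d m_k$ with $\|m\|=\|u\|_W$. This norm is submultiplicative and does not increase under restriction to a subspace.

Finally, let $v=(1-4|x|^2)_+^d$ and $\Theta=v*v/\|v\|_{L^2}^2$. Then $\Theta(0)=1$, $\Theta=0$ outside $B_1$, and the spectral measure $\Pi^\Theta$ is a probability measure. Since $|\Delta v|\le Cd^2(1-4|x|^2)_+^{d-2}$, a quotient of Beta integrals gives
\begin{equation}\label{e:theta}
\int|\xi|^4\d\Pi^\Theta_\xi=\frac{\|\Delta v\|_{L^2}^2}{\|v\|_{L^2}^2}\le Cd^4.
\end{equation}

\section{Statements of Main Results}\label{s:results}

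Let $E_n$ be the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $n$. By a theorem of Bernstein, $\beta=\lim nE_n$ exists and equals the distance in $L^\infty(\R)$ from $|t|$ to the entire functions of exponential type at most $1$, see \cite{Lub,VC}.

Let $\G$ be the set of even functions $g:\R\to\R$ such that $g(0)=1$, $g''$ is a finite measure, and the distributional Fourier transform of $g$ vanishes on $(-1,1)$.

\begin{proposition}\label{p:G}
The minimum of $\|g''\|$ over $\G$ is $\gamma=2/\beta$. It is attained by a unique function $G$. This function is piecewise linear, and
\[
G(t)=\int_1^\infty\cos(kt)\,a(k)\d k\qquad\text{with}\quad |a(k)|\le \frac\gamma{\pi k^2}.
\]
\end{proposition}

The \emph{universal profile} is
\[
\Phi(\rho)=\E\,G(\rho Z)=\int_1^\infty e^{-k^2\rho^2/2}a(k)\d k.
\]
In particular $\Phi(0)=1$ and $|\Phi(\rho)|\le\frac\gamma\pi e^{-\rho^2/2}$. To describe the width of the bump, set
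\[
\Lambda_d(T)=\int_0^T\arctan\frac dt\d t,\qquad K_d(T)=d\,\exp\Big(-\frac1\pi\int_T^\infty\arctan\frac dt\,\frac{\mathrm dt}t\Big),
\]
and $\kappa(d,L)=K_d(\Lambda_d^{-1}(L))$ for $L>0$. The function $\kappa$ is positively one-homogeneous in $(d,L)$. From the identity $K_d(T)^2=dT\exp\big(-\frac2\pi\int_0^{T/d}t^{-1}\arctan t\d t\big)$ we obtain
\begin{equation}\label{e:kappa}
\kappa(d,L)^2\asymp d\min\{L,d\},\qquad
\kappa(d,L)\sim\begin{cases}\sqrt{2dL/\pi}&\text{if }L/d\to0,\\ d&\text{if }L/d\to\infty.\end{cases}
\end{equation}

We call interpolants of random data \emph{asymptotically minimal} if the ratio of their semi-norm to the minimal one tends to $1$ in probability. Exact minimizers are a special case.

\begin{theorem}\label{t:hole}
Fix a continuous positive probability density $q$ on $[1,\infty)$. Let $x_1,\dots,x_N$ be independent samples from the radially symmetric law on $\R^d$ under which $|x|$ has density $q$. Assume that $N/d\to\infty$ and put $\kappa=\kappa(d,\log(N/d))$. Let $f$ be asymptotically minimal subject to
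\[
f(0)=1,\qquad f(x_1)=\dots=f(x_N)=0.
\]
Then, for every $R>0$, the following limits hold in probability:
\[
\frac{[f]_\B}\kappa\to\gamma,\qquad \frac{[f]_{Lip}}{\kappa}\to0,\qquad
\sup_{0\le r\le R}\E_\omega\Big|f(r\omega)-\Phi\Big(\frac{\kappa r}{\sqrt d}\Big)\Big|^2\to0.
\]
\end{theorem}

There is no upper restriction on $N$, and the condition $N/d\to\infty$ is sharp in the sense of Remark \ref{r:sharp}. The second theorem assumes neither symmetry nor a hole in the data.

\begin{theorem}\label{t:bulk}
Let $x_1,\dots,x_N$ be independent with density $p$ on $\R^d$. For a point $x_0$ with $p(x_0)>0$, define $r_0$ by $Np(x_0)|B_{r_0}|=1$ and put $\kappa=d/(er_0)$. Assume that
\begin{equation}\label{e:flat}
\sup_{|x-x_0|\le Rr_0}\Big|\log\frac{p(x)}{p(x_0)}\Big|=o(d)\qquad\text{for every }R>0.
\end{equation}
Let $[f^*]_\B=o(\kappa)$, and let $f$ be asymptotically minimal subject to
\[
f(x_0)=f^*(x_0)+1,\qquad f(x_i)=f^*(x_i)\quad(1\le i\le N).
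\]
Then, for every $R>0$, the following limits hold in probability:
\[
\frac{[f]_\B}\kappa\to\gamma,\qquad \sup_{0\le r\le Rr_0}\E_\omega\Big|(f-f^*)(x_0+r\omega)-\Phi\Big(\frac{\kappa r}{\sqrt d}\Big)\Big|^2\to0.
\]
\end{theorem}

By Stirling's formula, $\kappa\sim2\pi(Np(x_0)/|B_1|)^{1/d}$. This is the radius of the frequency ball whose Nyquist density \cite{Landau} equals the local density $Np(x_0)$ of the sample. The distance from $x_0$ to the sample is about $r_0$, so the bump is narrower than this distance by a factor of order $\sqrt d$. Condition \eqref{e:flat} forces $N^{1/d}\to\infty$. Conversely, all hypotheses hold for arbitrary continuous $p$ and arbitrary Barron functions $f^*$ once $N$ is large enough.

Our last theorem replaces the peak by a plateau.

\begin{theorem}\label{t:plateau}
Fix $\eps\in(0,1)$ and a continuous positive probability density $q$ on $[0,\eps]\cup[1,\infty)$ with finite third moment. Let $\P$ be the radially symmetric law under which $|x|$ has density $q$, and let $y=1_{\{|x|\le\eps\}}$. Assume that $N/d\to\infty$ and $\log N=o(d)$. If $f$ is an asymptotically minimal interpolant of $y$ at $N$ independent samples from $\P$, then w.h.p.
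\[
[f]_\B=\sqrt d\,\Big(\frac Nd\Big)^{\alpha+o(1)},\qquad \|f-y\|_{L^1(\P)}=\Big(\frac Nd\Big)^{\alpha-\frac12+o(1)},\qquad\text{where }\ \alpha=\frac2\pi\arctan\eps.
\]
\end{theorem}

\section{Proofs of the Main Results}\label{s:proofs}

We need four lemmas, which are proved in Appendix \ref{a:post} along with Proposition \ref{p:G}. The first is the uncertainty principle that identifies $\kappa$.

\begin{lemma}\label{l:unc}
\begin{enumerate}
\item Let $u$ be radial, decay faster than any power and satisfy $\|u\|_W=O(1)$. Assume one of the following:
\begin{enumerate}
\item $L\to\infty$, $L=O(d)$, $\kappa\sim\kappa(d,L)$ and $\int_1^\infty|u|\d r\le e^{-L/2+o(L)}$;
\item $\kappa\sim d/e$ and $\int_1^\infty|u|\,r^{d/2}\d r\le e^{o(d)}$.
\end{enumerate}
Suppose that $u(\rho\sqrt d/\kappa)\to u_\infty(\rho)$ for all $\rho>0$ and that $u_\infty$ vanishes at infinity. Then $u_\infty(\rho)=\int e^{-k^2\rho^2/2}\d m_k$ for a finite signed measure $m$ on $[1,\infty)$.

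\item Let $L\to\infty$, $L=O(d)$ and $\eta>0$. There are $c>0$ and, for large $d$, a function $\psi$ with spectral measure $\Pi$ such that $\psi(0)=1$, $\|\Pi\|\le2$ and
\[
\int|\xi|\d|\Pi|_\xi\le(1+\eta)\,\kappa(d,L),\qquad \sup_{|x|\ge1}|\psi(x)|\le e^{-(1/2+c)L}.
\]
\end{enumerate}
\end{lemma}

The next two lemmas turn approximate interpolants into exact ones.

\begin{lemma}\label{l:bumps}
Let $\delta\le1\le R$, let $x_1,\dots,x_n\in B_R$ have mutual distances at least $\delta$, and let $y\in\R^n$. There is a function $h$ with $h(x_i)=y_i$ which vanishes outside $\bigcup_i(x_i+B_\delta)$ and satisfies $[h]_\B\le CRd^2\delta^{-2}|y|_{\ell^2}$.
\end{lemma}

\begin{lemma}\label{l:homog}
Let $\omega^1,\dots,\omega^N$ be independent and uniform on $S^{d-1}$, where $L=\log(N/d)\to\infty$ and $L=o(d)$. W.h.p., for every $y\in\R^N$ there is a positively one-homogeneous function $h$ with $h(\omega^i)=y_i$ and $[h]_\B\le e^{o(L)}\sqrt N\,|y|_{\ell^\infty}$.
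\end{lemma}

The fourth lemma gives the exact trade-off between semi-norm and accuracy for the plateau.

\begin{lemma}\label{l:plateau}
Let $\P,y,\alpha$ be as in Theorem \ref{t:plateau}, and let $L\to\infty$, $L=o(d)$.
\begin{enumerate}
\item There is a function $F$ with $[F]_\B\le\sqrt d\,e^{\alpha L+o(L)}$ such that $|F(x)-y(x)|\le|x|\,e^{-(1/2-\alpha)L+o(L)}$ whenever $|x|\notin(\eps,1)$.
\item If $a,b>0$ are fixed, $[f]_\B\le\sqrt d\,e^{aL+o(L)}$ and $\|f-y\|_{L^1(\P)}\le e^{-bL+o(L)}$, then $a\ge2\alpha(a+b)$.
\end{enumerate}
\end{lemma}

Theorems \ref{t:hole} and \ref{t:bulk} both rest on the following deterministic statement.

\begin{proposition}\label{p:rigid}
Let $f$ be Barron functions on $\R^d$ with $f(0)\to1$. Assume one of the following:
\begin{itemize}
\item[(A)] $L\to\infty$, $\kappa\sim\kappa(d,L)$ and $\int_1^RI_f\d r\le e^{-L/2+o(L)}$ for every $R$;
\item[(B)] $L=d$, $\kappa\sim d/e$ and $\int_1^RI_f\,r^{d/2}\d r\le e^{o(d)}$ for every $R$.
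\end{itemize}
Then $\liminf[f]_\B/\kappa\ge\gamma$. If $[f]_\B/\kappa\to\gamma$, then the ridge profiles satisfy $g(\cdot/\kappa)\to G$ locally uniformly, $[f]_{Lip}=o(\kappa)$, and for every $R$
\[
\sup_{0\le r\le R}\E\big|f(r\omega)-\Phi(\kappa r/\sqrt d)\big|^2\to0.
\]
\end{proposition}

\begin{proof}
Write $\rho=\kappa r/\sqrt d$ and $\ell=\kappa^2/d$. By \eqref{e:kappa}, $\ell\asymp\min\{L,d\}\to\infty$.

{\bf Step 1. The spectral gap.} Suppose that $[f]_\B=O(\kappa)$ along a subsequence. By Proposition \ref{p:ridge}, a further subsequence of $\tilde g=g(\cdot/\kappa)$ converges locally uniformly to an even function $g_\infty$ with $g_\infty(0)=1$ and $\|g_\infty''\|\le\liminf[f]_\B/\kappa$. We claim that $g_\infty\in\G$. By Proposition \ref{p:G}, this proves the lower bound, and also the convergence $\tilde g\to G$ in the case of equality.

Fix $\eta\in(0,1)$ and let
\[
\chi=\frac{e^{-\eta\rho^2/2}}{1+\rho^2/2},\qquad u=\chi\bar f.
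\]
As a mixture of Gaussians, $\chi$ has $\|\chi\|_W=1$. Hence $\rho^2\chi=2(e^{-\eta\rho^2/2}-\chi)$ has norm at most $4$. By \eqref{e:omega},
\[
1-\Omega_d(\kappa kr)=\rho^2\int_0^ks\,\Omega_{d+2}(\kappa sr)\d s,
\]
so $\|\chi\,(1-\Omega_d(\kappa k\,\cdot))\|_W\le2\min\{1,k^2\}$. Averaging \eqref{e:cos} gives
\[
\bar f(r)=f(0)+\frac1\pi\int_0^\infty\big(1-\Omega_d(\kappa kr)\big)\,\widehat{\tilde g''}(k)\,\frac{\mathrm dk}{k^2},
\]
and therefore $\|u\|_W=O(1)$.

Since $\bar f=\E\tilde g(\rho\sqrt d\,\omega_1)$, we have $|\bar f|\le C(1+\rho)$, and $u$ converges as a function of $\rho$ to $u_\infty=\chi\,\E g_\infty(\rho Z)$. Moreover $|u|\le I_f$ and $|u|\le Ce^{-\eta\ell r^2/2}$. We use the first bound on $[1,R]$ and the second on $[R,\infty)$, with $R$ large. This verifies the hypothesis of Lemma \ref{l:unc}(1) in case (B), and in case (A) if $L=O(d)$. Thus
\[
u_\infty(\rho)=\int_{[1,\infty)}e^{-k^2\rho^2/2}\d m_k.
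\]
Up to subsequences, the only other case is (A) with $L/d\to\infty$. There we apply the lemma with $Ad$ in place of $L$, for each fixed $A$. Since $\kappa(d,Ad)/d\to1$ as $A\to\infty$ and $m$ is determined by $u_\infty$, the same formula follows.

Put $k'=\sqrt{k^2-\eta}$ and
\[
g_\eta(t)=\int_{[1,\infty)}\Big(\cos k't+\frac{t\sin k't}{2k'}\Big)\d m_k.
\]
Then $\E g_\eta(\rho Z)=u_\infty/\chi=\E g_\infty(\rho Z)$ for all $\rho>0$. Both functions are even, so $g_\infty=g_\eta$ by injectivity of the Laplace transform. The Fourier transform of $g_\eta$ vanishes for $|k|<\sqrt{1-\eta}$. As $\eta$ is arbitrary, $g_\infty\in\G$.

{\bf Step 2. The neurons have no preferred direction.} From now on, let $[f]_\B/\kappa\to\gamma$. Choose $\mu$ in \eqref{e:rep} with $\|\mu\|/\kappa\to\gamma$. Let $e$ be an arbitrary sequence of unit vectors, put $\delta=1/(\kappa L)$ and define
\[
f_e(x')=\frac1\delta\int_0^\delta f(x'+se)\d s,\qquad x'\in e^\perp.
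\]
Then $f_e(0)\to1$. Since $\delta^2\le1/d$, the powers $|x'+se|^d$ and $|x'|^d$ are comparable for $|x'|\ge1$. With $w=1$ in case (A) and $w=r^{d/2}$ in case (B), polar coordinates in $e^\perp$ and in $\R^d$ give
\[
\int_1^RI_{f_e}w\d r\le\frac{CR\,|S^{d-1}|}{\delta\,|S^{d-2}|}\int_1^{R+1}I_fw\d r\le CRL^{3/2}\int_1^{R+1}I_fw\d r.
\]
Thus $f_e$ satisfies (A) or (B) in dimension $d-1$, with the same $\kappa$ and with $\frac{d-1}dL$ in place of $L$. By Step 1,
\[
(\gamma-o(1))\kappa\le[f_e]_\B\le\int\sqrt{1-(\nu^Te)^2}\d|\mu|\le\|\mu\|-\frac12\int(\nu^Te)^2\d|\mu|.
\]
Hence $\sup_e\int(\nu^Te)^2\d|\mu|=o(\kappa)$. By the Cauchy--Schwarz inequality,
\[
[f]_{Lip}\le\sup_e\int|\nu^Te|\d|\mu|=o(\kappa).
\]

{\bf Step 3. Bounded $\rho$.} The Poincar\'e inequality on the sphere yields
\[
\E|f(r\omega)-\bar f(r)|^2\le\frac{r^2[f]_{Lip}^2}{d-1}=o(1)\,\rho^2.
\]
By Step 1, $\bar f=\E\tilde g(\rho\sqrt d\,\omega_1)\to\Phi(\rho)$ locally uniformly in $\rho$. This proves the last assertion for bounded $\rho$.

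{\bf Step 4. Large $\rho$.} Let $n(r)=(\E f(r\omega)^2)^{1/2}$. Since $\Phi$ vanishes at infinity, it suffices to prove
\begin{equation}\label{e:tail}
\min\{1,n(r)\}^3\le C\rho^6e^{-c\rho^2}\qquad\text{for }\rho^2\ge2,\ r\le R,
\end{equation}
where constants may depend on $R$. Put $V(z)=\E f(\sqrt z\,Y/\kappa)^2$.

Up to the constant $f(0)$, the function $f(\cdot/\kappa)$ is a superposition of mass $O(1)$ of ridge functions bounded by $|\nu^Tx|$. After expanding the square, each term of $V$ is an integral over a two-dimensional plane against $(2\pi z)^{-1}e^{-|x|^2/2z}$, with integrand $O(1+|x|^2)$. So $V$ is holomorphic for $\Re z>0$, and $|V(z)|\le C|z|^3$ for $\Re z\ge1$. The same representation gives $\E|f(\sqrt z\,Y/\kappa)|^3\le Cz^{3/2}$ for real $z\ge1$.

We have $|Y|/\sqrt d\in[\frac34,\frac43]$ with probability $1-O(e^{-cd})$. Under either (A) or (B), it follows that
\[
\frac1\ell\int_{4\ell}^{9\ell}\E|f(\sqrt z\,Y/\kappa)|\d z\le C\int_{3/2}^4I_f\d r+C\sqrt\ell\,e^{-cd}\le e^{-c'\ell}.
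\]
By the inequalities of Markov and Cauchy--Schwarz, $V\le e^{-c\ell}$ on a compact set $S\subseteq[4\ell,9\ell]$ of measure at least $\ell$. On the half-plane $\Re z>1$, consider the Green potential
\[
\frac1\ell\int_S\log\Big|\frac{z+s-2}{z-s}\Big|\d s.
\]
It is continuous, bounded by an absolute constant, harmonic off $S$ and zero on the boundary. For real $z\in[2,R^2\ell]$ it is at least $cz/\ell$. Comparing it with $\log|V(z)/z^3|$ by the maximum principle gives $V(z)\le Cz^3e^{-cz}$ for these $z$.

Finally, \eqref{e:rep} shows that $n$ is Lipschitz with constant $\|\mu\|/\sqrt d\le C\sqrt d$. The density of $|Y|-\sqrt d$ is bounded below on $[-1,1]$. Hence
\[
V(\rho^2)=\E\,n\big(r|Y|/\sqrt d\big)^2\ge c\min\{1,n(r)\}^3,
\]
which proves \eqref{e:tail}.
\end{proof}

For the upper bounds, we associate to a function $\psi$ with spectral measure $\Pi$ the network
\begin{equation}\label{e:transfer}
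f_\psi(x)=\int G(\xi^Tx)\d\Pi_\xi=\int_1^\infty\psi(kx)\,a(k)\d k.
\end{equation}
The first formula gives $f_\psi(0)=\psi(0)$ and $[f_\psi]_\B\le\gamma\int|\xi|\d|\Pi|$. By the second, $f_\psi$ vanishes outside $B_R$ if $\psi$ does, and it inherits the bounds on $\|\psi\|_{L^2}$ and $\sup_{|x|\ge1}|\psi|$ up to a constant. By \eqref{e:theta}, multiplying $\psi$ by $\Theta(\cdot/R)$ increases $\int|\xi|\d|\Pi|$ by at most $C\|\Pi\|d/R$.

The estimates below hold w.h.p.\ for each fixed value of parameters such as $\eta$ and $R$. A diagonal argument produces events of probability tending to one on which all of them hold eventually. Deterministic statements are applied to arbitrary realizations from these events.

\begin{proof}[Proof of Theorem \ref{t:hole}]
Let $L=\log(N/d)$.

{\bf Step 1. Upper bound.} Fix $\eta>0$. We construct an interpolant of semi-norm at most $(1+\eta+o(1))\gamma\kappa$. After passing to subsequences, there are three cases.

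If $L=o(d)$, take $\psi$ from Lemma \ref{l:unc}(2). Lemma \ref{l:homog} provides a homogeneous $h$ with $h(x_i/|x_i|)=f_\psi(x_i)/|x_i|$ and
\[
[h]_\B\le\sqrt N\,e^{-(1/2+c)L+o(L)}=\sqrt d\,e^{-cL+o(L)}=o(\kappa).
\]
Then $f_\psi-h$ interpolates the data.

If $L\asymp d$, multiply the same $\psi$ by $\Theta(\cdot/d)$, so that $f_\psi$ is supported in $\overline{B_d}$. Let $\delta=\frac12N^{-2/(d-1)}\ge c$. Two of the directions $x_i/|x_i|$ are within distance $\delta$ with probability at most $N^2\delta^{d-1}\to0$. Hence the points $0,x_1,\dots,x_N$ are $\delta$-separated w.h.p. Lemma \ref{l:bumps} removes the residuals at cost $Cd^3\sqrt N\,e^{-(1/2+c)L}\to0$.

If $L/d\to\infty$, let $v$ be the $L^2$-normalized first Dirichlet eigenfunction of $B_{1/2}$ and put $\psi=v*v$. Then $f_\psi$ vanishes outside $B_1$. The spectral measure of $\psi$ is a probability measure whose second moment is the eigenvalue $(2j)^2$, where $j\sim d/2$ is the first positive zero of $J_{d/2-1}$. Thus $[f_\psi]_\B\le(1+o(1))\gamma d\sim\gamma\kappa$.

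{\bf Step 2. Lower bound and shape.} By Step 1, $[f]_\B\le(\gamma+o(1))\kappa$ w.h.p. Proposition \ref{p:gen} and Markov's inequality give, w.h.p.,
\[
\Big(\min_{[1,R]}q\Big)\int_1^RI_f\d r\le\int_{B_R}|f|\d\P\le\frac{L\kappa}{\sqrt N}\le CL^{3/2}e^{-L/2}.
\]
This is condition (A), and Proposition \ref{p:rigid} proves the theorem.
\end{proof}

\begin{remark}\label{r:sharp}
If $N=O(d)$, minimizers do not even learn that the label is zero outside $B_1$. Indeed, suppose that $\int_1^RI_f\d r\to0$ in probability for all $R$. Then (A) holds w.h.p.\ for some $L\to\infty$ with $L\le d$, so $[f]_\B\ge c\sqrt{dL}$. Adding samples can only increase the minimum, and Theorem \ref{t:hole} with $\lceil dL\rceil$ samples gives $[f]_\B\le C\sqrt{d\log L}$. This is a contradiction.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:bulk}]
By translating and dilating, we may assume that $x_0=0$, $r_0=1$ and $\kappa=d/e$. Condition \eqref{e:flat} then implies $N\,\P(U)=e^{o(d)}|U|/|B_1|$, uniformly over $U\subseteq B_R$. We first treat the labels corresponding to $f^*=0$.

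{\bf Step 1. Upper bound.} Fix $\eta>0$, and let the spectral measure of $\psi_0$ be the uniform distribution on $B_{(1+\eta)\kappa}$. By the formulas of Plancherel and Stirling,
\[
\frac{\|\psi_0\|_{L^2}^2}{|B_1|}=\frac{(2\pi)^d}{(1+\eta)^d\kappa^d|B_1|^2}=(1+\eta)^{-d}e^{o(d)}.
\]
Let $\psi=\psi_0\,\Theta(\cdot/R)$, with $R=R(\eta)\ge1$ so large that $[f_\psi]_\B\le(1+2\eta)\gamma\kappa$. Then $\E\sum_{i\ge1}f_\psi(x_i)^2\le(1+\eta)^{-d}e^{o(d)}$.

Put $\delta=1/(2R)$. The expected number of pairs of data points in $B_{R+1}$ at distance less than $\delta$ is at most $e^{o(d)}(1+(R+1)^d)\delta^d$. This tends to zero if $R\ge2$, as we may assume. So w.h.p.\ Lemma \ref{l:bumps} removes the residuals at exponentially small cost. Hence the minimal semi-norm is at most $(\gamma+o(1))\kappa$.

{\bf Step 2. Lower bound and shape.} For general $f^*$, Step 1 shows that both $f$ and $f_1=f-f^*$ have semi-norm at most $(\gamma+o(1))\kappa$ w.h.p. Apply Proposition \ref{p:gen} to the $O(d)$ balls of radius $s=1+j/d\le R+1$. By Markov's inequality and a union bound, w.h.p.\ all of them satisfy $N\int_{B_s}|f_1|\d\P\le d^3\sqrt{N\P(B_s)}$. In polar coordinates this reads
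\[
\int_0^sI_{f_1}(r)\,r^{d-1}\d r\le e^{o(d)}s^{d/2}.
\]
On $[s-1/d,s]$ we have $r^d\asymp s^d$. Summing over $j$ gives condition (B) for $f_1$, and Proposition \ref{p:rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plateau}]
Let $L=\log(N/d)$. Correct the function $F$ of Lemma \ref{l:plateau}(1) by a homogeneous function from Lemma \ref{l:homog}. The correction costs at most $\sqrt N\,e^{-(1/2-\alpha)L+o(L)}$, so $[f]_\B\le\sqrt d\,e^{\alpha L+o(L)}$ w.h.p.

Let $M\ge1$ be deterministic. W.h.p.\ some sample lies in $B_1$, so interpolants with semi-norm at most $M$ are bounded by $1+M$ at the origin. Apply Proposition \ref{p:gen} to $B_1$ and to the shells $B_{2^j}\setminus B_{2^{j-1}}$. The bounds are summable because $q$ has a finite third moment. Hence, w.h.p., every interpolant $\tilde f$ with $[\tilde f]_\B\le M$ satisfies
\begin{equation}\label{e:risk}
\|\tilde f-y\|_{L^1(\P)}\le\frac{LM}{\sqrt N}.
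\end{equation}
This gives the upper bound on the error of $f$.

If $[f]_\B\le\sqrt d\,e^{aL}$ with $0<a<\alpha$, then \eqref{e:risk} allows $b=\frac12-a$ in Lemma \ref{l:plateau}(2). That lemma yields $a\ge\alpha$, a contradiction. Finally, the same lemma with $a=\alpha$ shows that an error $e^{-bL}$ requires $b\le\frac12-\alpha$.
\end{proof}

\section{Applications}\label{s:appl}

\subsection{The infinite data minimizers}

The functions $f_d^*$ of \cite{W} satisfy (A) with $L=d^2$. The third construction in the proof of Theorem \ref{t:hole} shows that $[f_d^*]_\B\le(\gamma+o(1))d$. By Proposition \ref{p:rigid},
\[
[f_d^*]_\B\sim\gamma d,\qquad \sup_{\rho\ge0}\big|f_d^*(\rho/\sqrt d)-\Phi(\rho)\big|\to0.
\]
This makes the conjecture of \cite{PPW} on rescaled profiles precise and proves it. It also shows that the bound $[f_d^*]_{Lip}=O(\sqrt d)$ of \cite{W} has the right order. The convergence of the rescaled ridge profiles to $G$ accounts for the observation in \cite{W} that the heights of their extrema hardly depend on $d$. Since the $f_d^*$ are radially non-increasing \cite[Theorem 3.1]{W}, so is $\Phi$, and $0\le\Phi\le1$.

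The limit of $[f_d^*]_\B/d$ is stated as $1/\beta$ in \cite{W}. In the normalization \eqref{e:rep}, the construction there has semi-norm $2/E_{d-1}$ (for instance $16$ if $d=3$), in agreement with $\gamma=2/\beta$.

\subsection{One wrong label in Gaussian data}

Let $x_0,\dots,x_N$ be independent standard Gaussian vectors with $N^{1/d}\to\infty$. Label them by a Barron function $f^*$ of semi-norm $O(\sqrt d)$, and add $1$ to the label of $x_0$. As $|x_0|^2\sim d$, we have $r_0\sim\sqrt d\,N^{-1/d}$, and \eqref{e:flat} holds. By Theorem \ref{t:bulk}, every minimum norm interpolant satisfies
\[
[f]_\B\sim\frac2{e\beta}\sqrt d\,N^{1/d},\qquad f(x)\approx f^*(x)+\Phi\Big(\frac{N^{1/d}}e\,|x-x_0|\Big),
\]
where the second statement holds in mean square on all spheres of radius $O(r_0)$ around $x_0$.

\subsection{Depth separation}

A network with two hidden layers fits the plateau data with a weight decay that is polynomial in $d$ and independent of $N$ \cite[Section 5.3]{W}. In the range of Theorem \ref{t:plateau}, the cost for one hidden layer is superpolynomial in $d$ exactly when $N$ is. The exponential separation of \cite{W} is therefore a matter of exponentially high accuracy. Indeed, by Lemma \ref{l:plateau}, reaching an $L^1(\P)$-error $\delta\to0$ with $\log(1/\delta)=o(d)$ costs
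\[
\sqrt d\;\delta^{-\frac{2\alpha}{1-2\alpha}+o(1)}.
\]

\section{Conclusion and Open Problems}\label{s:concl}

Weight decay makes a shallow ReLU network fit an isolated label by one universal radial bump, whose width is set by the sample. For a plateau, the semi-norm and the test error follow power laws determined by the geometry of the gap. These results concern global near-minimizers and are asymptotic in $d$.

{\bf How fast is the convergence?} The profile is identified by compactness. A rate would require a stability estimate for Proposition \ref{p:G}.

{\bf What happens if $N/d$ stays bounded?} Remark \ref{r:sharp} shows that the test error does not vanish, but it does not describe the minimizers.

{\bf Does training find the universal bump?} The experiments in \cite{PPW} point in this direction. By Proposition \ref{p:rigid}, it would suffice to show that an algorithm reaches the optimal weight decay up to a factor $1+o(1)$.

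\appendix

\section{Postponed proofs}\label{a:post}

\begin{proof}[Proof of Proposition \ref{p:G}]
{\bf Step 1. Duality.} Let $\mathcal M$ be the space of even finite measures with $\hat\mu=0$ on $[-1,1]$, and let
\[
\varphi(b)=-\frac1\pi\int_1^\infty\frac{\cos kb}{k^2}\d k\in C_0(\R).
\]
The map $g\mapsto\mu=g''$ identifies $\G$ with $\{\mu\in\mathcal M:\int\varphi\d\mu=1\}$. Its inverse is $g(t)=-\frac1\pi\int_1^\infty\cos(kt)\hat\mu(k)k^{-2}\d k$, which gives the stated formula for $G$.

Let $X$ be the space of even entire functions of type at most $1$ which are real and bounded on $\R$. Every $\mu\in\mathcal M$ annihilates $X$: this is clear for the dilates $H(\theta\,\cdot)$ with $H\in X$ and $\theta<1$, and we let $\theta\to1$. Conversely, an even measure annihilating $X\cap C_0$ lies in $\mathcal M$. By the Hahn--Banach theorem, the minimum is attained and equals $1/\operatorname{dist}(\varphi,X)$. The function
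\[
H_0(b)=|b|-2\varphi(b)=\frac2\pi+\frac2\pi\int_0^1\frac{1-\cos kb}{k^2}\d k
\]
is entire of type $1$, so $\operatorname{dist}(\varphi,X)=\beta/2$.

By a normal family argument, there is $H\in H_0+X$ with $\||b|-H\|_{L^\infty}=\beta$. A minimizer satisfies $2=\int(|b|-H)\d\mu\le\beta\|\mu\|=2$. It is therefore supported at the extrema of $|b|-H$. These lie in $\{0\}\cup\{\pm b_j\}$, where $b_1<b_2<\dots$ are the positive solutions of $H'=1$. This set is discrete, so minimizers $g$ are piecewise linear.

{\bf Step 2. Uniqueness.} We show that every $\mu\in\mathcal M$ supported in $\{\pm b_j\}$ is zero. The elements of $\mathcal M$ supported in $\{0\}\cup\{\pm b_j\}$ then form a one-dimensional space, which proves uniqueness.

Let $n(t)$ count the zeros of $H''$ in $|z|\le t$. The function $H''$ is not identically zero, and it is bounded on $\R$ by Bernstein's inequality. Thus $|H''(z)|\le Ce^{|\Im z|}$, and Jensen's formula gives
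\[
\int_1^rn(t)\,\frac{\mathrm dt}t\le\frac{2r}\pi+C.
\]
Suppose that $\mu\ne0$ and put $M(z)=\int(z-b)^{-1}\d\mu_b$. This meromorphic function is odd and holomorphic at $0$, so $M(0)=0$. By Rolle's theorem, it has at most $n(t)+2$ poles in $|z|\le t$. By Jensen's formula, the mean of $\log|M|$ over $|z|=r$ is at least $-\log r-\frac{2r}\pi-C$. Equivalently, the mean of $\log\big(|zM(z)|e^{|\Im z|}\big)$ is bounded below as $r\to\infty$.

On the other hand, $\frac{1-e^{i(z-b)}}{z-b}=-i\int_0^1e^{ik(z-b)}\d k$ integrates to zero against $\mu$. For $z=re^{i\theta}$ in the upper half-plane, this gives
\[
|zM(z)|\,e^{\Im z}=\Big|\int\frac z{z-b}\,e^{-ib}\d\mu_b\Big|.
\]
The right side is at most $\|\mu\|/\sin\theta$ and tends to $|\hat\mu(1)|=0$ as $r\to\infty$. By symmetry and Fatou's lemma, the mean above tends to $-\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:unc}]
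Except in case (1)(b), we may assume that $d$ is even. For odd $d$, restrict $u$ to $\R^{d-1}$, or construct $\psi$ on $\R^{d+1}$ and restrict it, using the homogeneity of $\kappa(d,L)$. Put $T_0=\Lambda_d^{-1}(L)$. Since $L=O(d)$, we have $T_0\asymp L$ and $\Lambda_d'\asymp1$ on $[0,2T_0]$. Note also that $K_d(T)$ increases while $K_d(T)/\sqrt T$ decreases.

{\bf Step 1. A factorization.} By \cite[10.22.43]{DLMF}, for $0<\Re s<1$,
\[
\int_0^\infty\Omega_d(r)\,r^{s-1}\d r=\frac{D(s)}s,\qquad D(s)=2^s\,\frac{\Gamma(1+\frac s2)\,\Gamma(\frac d2)}{\Gamma(\frac{d-s}2)}.
\]
For each $d\ge4$, the function $D$ is bounded on $0\le\Re s\le1$, and $D(it)=-\int_0^\infty\Omega_d'(r)r^{it}\d r$. We write
\[
D(s)=2^s\,\frac{\Gamma(\frac{d+s}2)}{\Gamma(\frac{d-s}2)}\,P(s),\qquad P(s)=\prod_{j=1}^{d/2-1}\Big(1+\frac s{2j}\Big)^{-1}.
\]
Let $h(t)=-\log|P(it)|=-\log|D(it)|$. Comparing $h'(t)=\sum_j t/(4j^2+t^2)$ with an integral gives
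\begin{equation}\label{e:h}
0\le\frac12\arctan\frac dt-h'(t)\le\min\Big\{1,\frac1t\Big\}\qquad(t>0).
\end{equation}
For a parameter $T\to\infty$, define on $\Re s>0$
\[
Q(s)=\frac2\pi\int_T^\infty\frac{s\,(h(\tau)-h(T))}{s^2+\tau^2}\d\tau,\qquad U=Pe^Q.
\]
The function $\Re Q$ is the Poisson integral of $(h-h(T))_+$, and $\log|P|$ is the Poisson integral of $-h$. Therefore
\begin{equation}\label{e:U}
e^{-h(T)}\le|U|\le1\quad\text{on }\Re s>0,\qquad |U(it)|=e^{-\min\{h(t),h(T)\}}\quad\text{for a.e. }t.
\end{equation}
Moreover, $Q$ is holomorphic in $|s|<T$, with $Q'(0)=\frac2\pi\int_T^\infty h'(\tau)\tau^{-1}\d\tau$. Set $K=d\,e^{-Q'(0)}$. By \eqref{e:h},
\begin{equation}\label{e:K}
h(T)=\tfrac12\Lambda_d(T)+O(\log T),\qquad K\sim K_d(T).
\end{equation}

Both parts of the lemma rely on the multiplier
\[
E(t)=K^{-it}\,\frac{D(it)}{U(it)}.
\]
By \eqref{e:U}, $|E|\le1$. For $|t|<T$ we have $E=e^{i\vartheta}$, where $\vartheta(0)=0$ and
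\[
\vartheta'(t)=\Big[\Re\frac{\Gamma'}\Gamma\Big(\frac{d+it}2\Big)-\log\frac d2\Big]-\big[Q'(it)-Q'(0)\big].
\]
The first bracket is $\frac12\log(1+t^2/d^2)+O(1/d)$. For $|t|\le(1-\eta)T$, the second is bounded by $C_\eta t^2\int_T^\infty h(\tau)\tau^{-4}\d\tau$. As $h(\tau)\le\pi\tau/4$, we obtain
\begin{equation}\label{e:phase}
|\vartheta'(t)|\le C_\eta(1+t^2)\big(d^{-1}+T^{-2}\big)\qquad\text{for }|t|\le(1-\eta)T.
\end{equation}
In particular, $E\to1$ pointwise. Below we write $\tilde\phi(s)=\int_0^\infty\phi(k)k^{s-1}\d k$.

{\bf Step 2. Proof of (1).} Write $u(r)=\int\Omega_d(\kappa kr)\d m^d_k$ with $\|m^d\|=O(1)$. Along a subsequence, $m^d\to m$ in the weak-$*$ topology of $C_0([0,\infty))^*$. By \eqref{e:omega}, $u_\infty(\rho)=\int e^{-k^2\rho^2/2}\d m_k$. Since $u_\infty$ vanishes at infinity, $m(\{0\})=0$. It remains to show that $m$ vanishes on $(0,1)$.

In case (b), Fourier inversion and $|J_{d/2-1}|\le1$ give $u(r)=\int_0^\infty\Omega_d(sr)p(s)\d s$ with
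\[
|p(s)|\le\frac{2^{1-d/2}s^{d/2}}{\Gamma(d/2)}\int_0^\infty|u|\,r^{d/2}\d r\le\Big(\frac{es}d\Big)^{d/2}e^{o(d)}.
\]
This is exponentially small for $s\le(1-\eta)\kappa$, as required.

In case (a), choose $T=(1-\eta)T_0$ in Step 1. By \eqref{e:K}, $h(T)\le(\frac12-c\eta)L$, and along a subsequence $K/\kappa\to\theta\in[1-\eta,1]$. Let $\phi\in C_c^\infty(0,1)$, so that $|\tilde\phi(s)|\le C(1+|s|)^{-4}$ on $\Re s\ge0$. Define
\[
\lambda(r)=\frac1{2\pi i}\int_{\Re s=s_0}\frac{s\,\tilde\phi(s)}{U(s)}\,r^s\d s,
\]
which does not depend on $s_0>0$. Letting $s_0\to\infty$ shows that $\lambda=0$ on $(0,1)$. Letting $s_0\to0$ shows that $|\lambda|\le Ce^{h(T)}$. By Fubini's theorem with $s_0\in(0,1)$, followed by the limit $s_0\to0$,
\[
\phi_d(k):=\int_1^\infty\Omega_d(Kkr)\lambda(r)\,\frac{\mathrm dr}r=\frac1{2\pi}\int_\R\tilde\phi(it)E(t)k^{-it}\d t.
\]
By dominated convergence, $\phi_d\to\phi$ uniformly on $(0,\infty)$. Since $u$ is integrable on $\R^d$, the measure $m^d$ has a locally bounded density, and Fubini's theorem applies again:
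\[
\Big|\int\phi_d\Big(\frac{\kappa k}K\Big)\d m_k^d\Big|=\Big|\int_1^\infty u\,\lambda\,\frac{\mathrm dr}r\Big|\le Ce^{h(T)-L/2+o(L)}\to0.
\]
Thus $\int\phi(k/\theta)\d m_k=0$, and $m$ vanishes on $(0,1-\eta)$ for every $\eta>0$.

{\bf Step 3. Proof of (2).} Let $\eta$ be small and choose $T=(1+4\eta)T_0$ in Step 1. Fix $0\le\phi\in C_c^\infty(1,1+\eta)$ with $\tilde\phi(0)=1$. Fix also an even smooth cutoff $\zeta$ which equals $1$ on $[0,1-2\eta]$ and $0$ on $[1-\eta,\infty)$. Define a real function $\phi_d$, which is a Schwartz function of $\log k$, by
\[
\tilde\phi_d(-it)=\tilde\phi(-it)\,\zeta(t/T)\,e^{-i\vartheta(t)}.
\]
By \eqref{e:phase}, the right side converges to $\tilde\phi(-it)$ in $H^1(\R)$. Hence $\phi_d\to\phi$ in $L^1(\mathrm dk/k)$.

Put $\psi_0(r)=\int_0^\infty\Omega_d(Kkr)\phi_d(k)k^{-1}\d k$. Then
\[
-\int_0^\infty\psi_0'(r)\,r^{it}\d r=K^{-it}D(it)\,\tilde\phi_d(-it)=U(it)\,\tilde\phi(-it)\,\zeta(t/T).
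\]
For $r>1$, shifting the contour to the right gives $\int_\R U(it)\tilde\phi(-it)r^{-it}\d t=0$. By Mellin inversion,
\[
r\psi_0'(r)=\frac1{2\pi}\int_\R U(it)\,\tilde\phi(-it)\,\big(1-\zeta(t/T)\big)\,r^{-it}\d t\qquad(r>1).
\]
The integrand is supported in $|t|\ge(1-2\eta)T\ge(1+\eta)T_0$. Replacing $r^{-it}$ by $r^{-it}/(-it)$ gives a formula for $\psi_0$, because both sides vanish as $r\to\infty$. By \eqref{e:U} and \eqref{e:K},
\[
\sup_{r\ge1}|\psi_0(r)|\le Ce^{-h((1+\eta)T_0)}\le e^{-(1/2+c\eta)L}.
\]

It remains to control the first moment of the spectral measure. Let $\psi_1(x)=\E\,\psi_0(x+\eta\sqrt d\,\omega/K)$, and note that $\sqrt d/K\to0$. This averaging multiplies $\phi_d(k)$ by $\Omega_d(\eta\sqrt d\,k)$. By \eqref{e:omega}, for large $d$ we have $\psi_1(0)\ge1-\eta$ and $\|\psi_1\|_W\le1+o(1)$, and the first moment is at most
\[
K\Big(1+\eta+\frac C\eta\,\|\phi_d-\phi\|_{L^1(\mathrm dk/k)}\Big)\le(1+C\eta)\,\kappa(d,L).
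\]
So $\psi=\psi_1((1+\eta)\,\cdot)/\psi_1(0)$ has the required properties, after renaming $\eta$ and $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bumps}]
By embedding the points in $\R^{d+1}$ if necessary, we may assume that $d$ is odd. Let $\Pi$ be the spectral measure of $\Theta(\cdot/\delta)$, and put $h(x)=\sum_jy_j\Theta((x-x_j)/\delta)$. Only the semi-norm bound needs proof.

Let $g(t)=\int\cos(|\xi|t)\d\Pi_\xi$. Since $d$ is odd, the Fourier slice theorem shows that $g$ is a multiple of the $(d-1)$-th derivative of $t\mapsto\int_{\{e_1^Tx=t\}}\Theta(x/\delta)$. Hence $g$ is supported in $[-\delta,\delta]$. We have $h(x)=\E\,h_\omega(\omega^Tx)$, where $h_\omega(t)=\sum_jy_jg(t-\omega^Tx_j)$ is supported in $[-2R,2R]$. Therefore
\[
[h]_\B\le4R\,\E\|h_\omega''\|_{L^\infty}\le4R\int|\xi|^2\Big|\sum_jy_je^{i\xi^Tx_j}\Big|\d\Pi_\xi.
\]
The functions $e^{i\xi^Tx_j}$ are orthonormal in $L^2(\Pi)$ because the points are $\delta$-separated. The Cauchy--Schwarz inequality and \eqref{e:theta} finish the proof.
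\end{proof}

\begin{proof}[Proof of Lemma \ref{l:homog}]
Write $A=N/d$ and $s_{ij}=(\omega^i)^T\omega^j$. By the bound $\P(|\omega_1|>t)\le2e^{-dt^2/2}$ and Bernstein's concentration inequality, w.h.p.
\[
\max_{i\ne j}|s_{ij}|\le\theta:=\sqrt{\frac{6\log N}d}\to0,\qquad \max_i\sum_js_{ij}^2\le3A.
\]
Let $m$ be the smallest odd integer with $N\theta^m\le\frac14$. If $N\le d^2$, then $m=O(1)$. Otherwise $m=o(\log N)$ and $\log N\le2L$. In both cases $m=o(L)$.

Assume that $|y|_{\ell^\infty}\le1$. Let $H$ be the $m$-th Hermite polynomial, normalized by $\E H(Z)^2=1$, and put
\[
v=\sum_jy_j\,H(Y^T\omega^j)\,\omega^j.
\]
The variables $H(Y^T\omega^j)$ have covariance matrix $(s_{ij}^m)$, whose norm is at most $\frac54$. So $\E|v|^2\le2N$ and $\E(v^T\omega^i)^2\le4A$. Fix an integer $p\ge2$. Hypercontractivity \cite[Theorem 5.10]{Janson} gives $\|v^T\omega^i\|_{L^p}\le2p^{m/2}\sqrt A$.

The function $\varphi(t)=\E\sigma(t+Z)$ has bounded derivatives of every positive order. For $m=2l+1$, Gaussian integration by parts gives
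\[
c_m:=\E\,\varphi'(Z)H(Z)=\frac{(-1)^l\,(2l-1)!!}{2^l\sqrt{4\pi\,m!}},\qquad |c_m|\ge4^{-m}.
\]
Choose $a_0,\dots,a_{p-1}$ such that $\sum_ka_kP(k)=P'(0)$ for all polynomials $P$ of degree less than $p$. With an independent copy $Y'$ of $Y$ and a parameter $\tau>0$, define
\[
h(x)=\frac\tau{c_m}\sum_ka_k\,\E\,\sigma\big((Y+Y'+kv/\tau)^Tx\big).
\]
Integrating over $Y'$ and applying Taylor's formula, we find
\[
h(\omega^i)=\frac1{c_m}\E\big[\varphi'(Y^T\omega^i)\,v^T\omega^i\big]+O_p\Big(4^m\tau^{1-p}\big(2p^{m/2}\sqrt A\big)^p\Big).
\]
The main term equals $\sum_jy_js_{ij}^{m+1}$, which is within $\frac14$ of $y_i$. The error is at most $\frac14$ for a suitable $\tau=e^{O_p(m)}A^{p/(2p-2)}$. For this choice,
\[
[h]_\B\le C_p4^m\big(\tau\sqrt d+\sqrt N\big)\le e^{O_p(m)}A^{1/(2p-2)}\sqrt N.
\]
Applying the construction repeatedly to the residuals gives an exact interpolant at twice this cost. Since $m=o(L)$ and $p$ is arbitrary, the lemma follows.
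\end{proof}

\begin{proof}[Proof of Lemma \ref{l:plateau}]
On the half-plane $\Re z>0$, put
\[
\zeta(z)=\frac{z+\eps^2/z}{1+\eps^2},\qquad W(z)=1-\frac2\pi\Re\arccos\zeta(z).
\]
The map $\zeta$ preserves the half-plane and the imaginary axis, and the preimage of $[1,\infty)$ is $\Sigma=(0,\eps^2]\cup[1,\infty)$. So $W$ is the harmonic measure of $\Sigma$ in the half-plane. Its minimum over the positive real axis is
\begin{equation}\label{e:saddle}
W(\eps)=1-\frac2\pi\arccos\frac{2\eps}{1+\eps^2}=\frac4\pi\arctan\eps=2\alpha.
\end{equation}

{\bf First claim.} Define
\[
S(u)=e^{-u^2}\cosh\Big(\frac L\pi\arccos\zeta(e^{2u})\Big),\qquad J=\int_\R S\d u,\qquad F(r)=\frac1J\int_{\log r}^\infty S\d u.
\]
For real $u$, we have $|S(u)|\le e^{-u^2}$ if $e^{2u}\in\Sigma$ and $S(u)>0$ otherwise. By \eqref{e:saddle} and Laplace's method, $J=e^{(1/2-\alpha)L+o(L)}$. This gives $|F-y|\le Cr/J$ for $r\notin(\eps,1)$.

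Since $\cosh$ is even, $\cosh(\frac L\pi\arccos\zeta)$ is holomorphic in $\zeta\notin(-\infty,-1]$. Fix a small $\eta>0$. The region $\{\cos w:|\Re w|\le\frac\pi2+2\eta\}$ lies to the right of one branch of a hyperbola and is star-shaped about $0$. It therefore contains
\[
\zeta(e^{2u})=\frac{2\eps}{1+\eps^2}\cosh(2u-\log\eps)\qquad\text{for }|\Im u|\le\frac\pi4+\eta.
\]
Hence $S$ is holomorphic in this strip, and $|S(u)|\le Ce^{-(\Re u)^2}e^{(1/2+\eta)L}$ there. Let $A(u)=e^uF''(e^u)=-J^{-1}(e^{-u}S)'$. Shifting contours gives
\[
|\hat A(t)|+|\hat A'(t)|\le e^{(\alpha+\eta)L+o(L)}(1+|t|)\,e^{-(\pi/4+\eta)|t|}.
\]
For $w\in L^1(\R)$, consider the radial network
\[
F_w(x)=1+\int_\R\E\,\sigma(Y^Tx-e^v)\,w(v)\d v,\qquad [F_w]_\B\le\sqrt d\,\|w\|_{L^1}.
\]
Differentiating twice gives $e^uF_w''(e^u)=(k*w)(u)$, where
\[
k(u)=\frac{e^{-2u}\exp(-e^{-2u}/2)}{\sqrt{2\pi}},\qquad \hat k(t)=\frac{2^{it/2}\,\Gamma(1+it/2)}{\sqrt{2\pi}}.
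\]
By Stirling's formula, $1/\hat k$ and its derivative are $O(e^{\pi|t|/4})$. So $\hat w=\hat A/\hat k$ defines a function with $\|w\|_{L^1}\le C\|\hat w\|_{H^1}\le e^{(\alpha+\eta)L+o(L)}$. The profiles $F$ and $F_w$ have the same second derivative, and both have value $1$ and slope $0$ at $r=0$. Thus $F=F_w$. As $\eta$ is arbitrary, the claim follows.

{\bf Second claim.} Let $g$ be the ridge profile of $f$ and put $\Psi(z)=\E f(\sqrt{z/d}\,Y)=\E g(\sqrt{z/d}\,Z)$. By the heat equation,
\[
V(z):=\sqrt z\,\Psi'(z)=\frac1{\sqrt{8\pi d}}\int_\R e^{-ds^2/2z}\d g''_s.
\]
So $V$ is holomorphic on $\Re z>0$, with $|V|\le e^{aL+o(L)}$.

Let $I$ be a compact interval in the interior of $\Sigma$, and let $y_I\in\{0,1\}$ be the label of points with $|x|^2\in I$. The assumptions imply $|f(0)|+[f]_\B\le e^{o(d)}$. The ratio $|Y|/\sqrt d$ leaves any fixed neighborhood of $1$ with probability $O(e^{-cd})$, and $q$ is locally bounded below. Therefore
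\[
\int_I|\Psi-y_I|\d z\le C\|f-y\|_{L^1(\P)}+e^{-cd}\le e^{-bL+o(L)}.
\]
The function $\Psi'$ is holomorphic and of size $e^{O(L)}$ in a fixed neighborhood of $I$. So there is a polynomial $P$ of degree $n=O(L)$ with $\|\Psi-y_I-P\|_{C^1(I)}\le e^{-bL}$. The inequalities of Markov and Nikolskii \cite[Chapter 4]{DL} give $\|P'\|_{L^\infty(I)}\le Cn^4\|P\|_{L^1(I)}$. Hence $|V|\le e^{-bL+o(L)}$ on $I$.

Exhaust the interior of $\Sigma$ by pairs of such intervals. Their harmonic measures increase to $W$, locally uniformly by Dini's theorem. The two-constants theorem \cite[Theorem 4.3.7]{Ransford} and \eqref{e:saddle} now give
\[
\frac1L\log|V(z)|\le a-(a+b)W(z)+o(1)\le a-2\alpha(a+b)+o(1),
\]
locally uniformly for $z\in(0,\infty)$. If $a<2\alpha(a+b)$, then $\Psi'\to0$ locally uniformly. This is impossible, since $\Psi\to1$ in $L^1_{loc}(0,\eps^2)$ and $\Psi\to0$ in $L^1_{loc}(1,\infty)$.
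\end{proof}

\section{Brief proofs of known results}\label{a:known}

\begin{proof}[Proof of Proposition \ref{p:ridge}]
An even function $g$ as in (1) can be written as
\[
g(t)=g(0)+\int_{[0,\infty)}\big[\sigma(t-b)+\sigma(-t-b)\big]\d\mu_b,\qquad 2\|\mu\|=\|g''\|.
\]
This gives both bounds. Formula \eqref{e:cos} follows from $|t|=\frac2\pi\int_0^\infty(1-\cos kt)k^{-2}\d k$.

For (2), average \eqref{e:rep} over rotations and let $g$ be the even part of $f(0)+\int[\sigma(t-b)-\sigma(-b)]\d\mu_{(\nu,b)}$. Then $\|g''\|\le\|\mu\|$, and $\E f(rY)=\E g(rZ)$ because $Y$ has the law of $|Y|\omega$. By injectivity of the Laplace transform, $g$ does not depend on $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gen}]
By symmetrization, the left side is at most
\[
\frac2N\,\E\sup_f\Big|\sum_{x_i\in U}\epsilon_i\,|f(x_i)-y(x_i)|\Big|,
\]
where the $\epsilon_i$ are independent signs and $|f(0)|+R[f]_\B\le M$. Condition on the sample, and let $n$ be the number of points in $U$. On $B_R$, biases outside $[-R,R]$ yield the same integrand in \eqref{e:rep} as $b=\pm R$. We apply the contraction principle \cite[Theorem 4.12]{LT} first to the absolute value and then to $\sigma$. This bounds the conditional expectation of the supremum by
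\[
CM\sqrt n+\frac{CM}R\,\E\sup_{|\nu|=1,\,|b|\le R}\Big|\sum_{x_i\in U}\epsilon_i(\nu^Tx_i-b)\Big|\le CM\sqrt n.
\]
Finally, $\E\sqrt n\le\sqrt{N\,\P(U)}$.
\end{proof}

\end{document}
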